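# The convergence ball of the three-point method and related coordinatewise methods in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gauss–Newton-type methods in which the Jacobian is replaced by a fixed linear combination of coordinatewise divided differences. Under dimension-independent bounds on smoothness and conditioning, we determine up to constant factors their worst-case Euclidean radius of convergence in $d$ unknowns. Each method has an integer index $k$, read off from its coefficients. For $C^{k+1}$ problems with zero residual, the radius has order $(\log d)^{-1/k}$ when the order of the coordinates is fixed. When they are reshuffled at every step, the radius at a prescribed success probability in $(0,1)$ has order $(\log\log d)^{-1/k}$. The three-point method has index 2, and the secant and Kurchatov methods have index 1. With a fixed order, every method of index 1 can be unstable at a residual of order $1/\log d$, whereas the three-point method tolerates a residual independent of $d$.

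*Mathematics Subject Classification:* 65K10, 65H10, 15A60.

*Keywords:* nonlinear least squares, three-point method, divided difference, radius of convergence, triangular truncation, random ordering.

## 1. Introduction

Let $D\subseteq\mathbb R^d$ be open and convex, and let $F:D\to\mathbb R^m$, $m\ge d$, be smooth. We study the computation of a solution $x^\star$ of

$$\min_{x\in D}\tfrac12\|F(x)\|^2 \tag{1.1}$$

by the iteration

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n)\qquad(n\ge0), \tag{1.2}$$

where $A_n$ is built from divided differences. Argyros and Ren [2] gave a radius of convergence for the three-point method (TPM),

$$A_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F]. \tag{1.3}$$

This formula goes back to Potra [10]. Shakhno and Gnatyshyn [11] applied it to (1.1), along with the secant and Kurchatov choices

$$A_n=[x_n,x_{n-1};F],\qquad A_n=[2x_n-x_{n-1},x_{n-1};F]. \tag{1.4}$$

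The radii in [2], [11], and in later refinements such as [3], are expressed through Lipschitz constants of the divided difference. The dimension does not appear in them. However, the standard divided difference computed from values of $F$ changes one coordinate at a time. Let $u_1,\dots,u_d$ be the unit vectors, $\sigma$ an ordering of the coordinates, and $P_t$ the orthogonal projection onto the span of $u_{\sigma(1)},\dots,u_{\sigma(t)}$. With $z_t=y+P_t(x-y)$, it is given by

$$[x,y;F]u_{\sigma(t)}=\frac{F(z_t)-F(z_{t-1})}{\langle x-y,u_{\sigma(t)}\rangle}=\int_0^1F'\big((1-\tau)z_{t-1}+\tau z_t\big)u_{\sigma(t)}\,d\tau. \tag{1.5}$$

The integral defines the column when the denominator vanishes. We use (1.5) throughout, and ask: *if the smoothness and conditioning of $F$ are held fixed, how does the convergence ball depend on $d$?* For the Gauss–Newton method, it does not shrink as $d$ grows.

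We answer this for every divided difference method (DDM) with constant coefficients. For $a=(a(0),\dots,a(p))\in\mathbb R^{p+1}$ write $aX_n=\sum_s a(s)x_{n-s}$. A (DDM) is the iteration (1.2) with

$$A_n=\sum_{\nu=1}^Nc_\nu\,[a_\nu X_n,\,b_\nu X_n;F]. \tag{1.6}$$

Here the $c_\nu$ are nonzero and sum to 1, the entries of each $a_\nu$ and each $b_\nu$ sum to 1, $a_\nu\ne b_\nu$, and the pairs $(a_\nu,b_\nu)$ are distinct. All terms of one $A_n$ use the same ordering. The method is *reshuffled* if a new, independent, uniformly random ordering is drawn at each step.

The *index* of the method is the least $k\ge1$ such that

$$\sum_\nu c_\nu\,g(a_\nu,b_\nu)(a_\nu-b_\nu)\ne0\quad\text{for some real polynomial $g$ of degree }k-1. \tag{1.7}$$

Some polynomial of degree $N-1$ vanishes at all the pairs but one, so $k\le N$.

On the normalized class of $C^{k+1}$ problems defined in Section 2, the worst-case radius at zero residual has the following exact orders.

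| Method | Fixed ordering | Reshuffled, at a given success probability |
|---|---|---|
| secant, Kurchatov | $(\log d)^{-1}$ | $(\log\log d)^{-1}$ |
| (TPM) | $(\log d)^{-1/2}$ | $(\log\log d)^{-1/2}$ |
| index $k$ | $(\log d)^{-1/k}$ | $(\log\log d)^{-1/k}$ |

Nonzero residuals are covered by Corollary 2.5. On the same class, the theorem of [2] guarantees for (TPM) at most a radius $O(1/\log d)$, and only for residuals $O(1/\log d)$ (Remark 2.6). We know of no earlier determination of these radii. The effect of (1.5) on the *order* of convergence is studied in [6].

The logarithm comes from triangular truncation. Its dyadic upper bound and the use of the Hilbert matrix for lower bounds are classical [7]. Related logarithms occur for the SOR method [8] and for cyclic coordinate descent [5], and reorderings of a single matrix are studied in [9]. Our probabilistic estimate uses the trace exponential method of [1], with the intrinsic dimension device described in [12, Chapter 7].

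Below, $\|\cdot\|$ is the Euclidean norm or the induced norm of a linear or multilinear map, and $U(x,r)$ is an open ball.

## 2. Local convergence analysis of (DDM)

Set

$$\ell(d)=\log_2(8d),\qquad \bar\ell(d)=6+2\log_2(2+\log d).$$

We begin with a truncation inequality for nonlinear matrix functions.

**Lemma 2.1.** *Let $\Phi$ map the diagonal $d\times d$ matrices with entries in $[0,1]$ to $m\times d$ matrices, where $m\ge1$. Assume that $\Phi(0)=0$ and that, for some $h\in\mathbb R^d$,*

$$\|\Phi(P)-\Phi(P')\|\le\|(P-P')h\|\quad\text{for all }P,P'. \tag{2.1}$$

*Define $W$ by*

$$Wu_{\sigma(t)}=\int_0^1\Phi\big((1-\tau)P_{t-1}+\tau P_t\big)u_{\sigma(t)}\,d\tau .$$

*Then $\|W\|\le\ell(d)\|h\|$ for every ordering. For a uniformly random ordering,*

$$\mathbb E\|W\|\le\bar\ell(d_0)\|h\|,\qquad d_0=\min\{d,m\}.$$

*Proof.* By scaling, it suffices to assume $\|h\|<1$ and to prove the bounds without the factor $\|h\|$. The numbers $\omega_t=\|P_th\|^2$ are nondecreasing, lie in $[0,1)$, and satisfy

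$$\|\Phi(P_t)-\Phi(P_{t'})\|^2\le|\omega_t-\omega_{t'}|.$$

Fix $t_0\le d$. For $j\ge0$, let $\pi_j(t)$ be the least $t'\ge0$ with $\lfloor2^j\omega_{t'}\rfloor=\lfloor2^j\omega_{t-1}\rfloor$. Let column $\sigma(t)$ of $W_j$ be $\Phi(P_{\pi_j(t)})u_{\sigma(t)}$ for $t\le t_0$, and zero otherwise. Then $W_0=0$ and

$$W_j-W_{j-1}=\sum_{\mathcal I}\Theta_{\mathcal I}\Pi_{\mathcal I}.$$

Here $\mathcal I$ runs over the half-open dyadic intervals of length $2^{-j}$, and $\Pi_{\mathcal I}$ projects onto the coordinates $\sigma(t)$ with $t\le t_0$ and $\omega_{t-1}\in\mathcal I$. The matrix $\Theta_{\mathcal I}$ is the common value of $\Phi(P_{\pi_j(t)})-\Phi(P_{\pi_{j-1}(t)})$ for these $t$, or zero if there are none.

We have $\|\Theta_{\mathcal I}\|^2\le2^{1-j}$, and $\Theta_{\mathcal I}=0$ when $\mathcal I$ is the left half of its parent. By Cauchy–Schwarz,

$$\|W_j-W_{j-1}\|^2\le\sum_{\mathcal I}\|\Theta_{\mathcal I}\|^2\le1 .$$

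Replacing each integral in $W$ by $\Phi(P_{t-1})u_{\sigma(t)}$ changes $W$ by at most $1/2$ in Frobenius norm. Hence, for every integer $J\ge0$,

$$\|WP_{t_0}\|\le\tfrac12+J+2^{-J/2}\|Y_{t_0}\|^{1/2}, \tag{2.2}$$

where

$$Y_t=\sum_{s\le t}v_sv_s^T,\qquad v_t=\Psi_tu_{\sigma(t)},\qquad \Psi_t=2^{J/2}\big(\Phi(P_{t-1})-\Phi(P_{\pi_J(t)})\big).$$

Since $\|\Psi_t\|\le1$, we have $\|Y_d\|\le d$. Taking $t_0=d$ and $J=\lceil\log_2d\rceil$ proves the first claim.

For a random ordering take $t_0=\lceil d/2\rceil$. Let $t\le t_0$ and condition on $\sigma(1),\dots,\sigma(t-1)$. This determines $\Psi_t$, while $\sigma(t)$ is uniform on at least $t_0$ coordinates. So the conditional mean $\Sigma_t$ of $v_tv_t^T$ satisfies

$$\Sigma_t\preceq\Psi_t\Psi_t^T/t_0\preceq I/t_0,\qquad \operatorname{tr}\Sigma_t\le d_0/t_0 .$$

Put $Z_t=d_0+\operatorname{tr}(e^{Y_t}-I)$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices [4, Section IX.3], and the bound $e^{vv^T}\preceq I+2vv^T$ for $\|v\|\le1$. They show that the conditional mean of $Z_t$ is at most

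$$Z_{t-1}+2\operatorname{tr}\big((e^{Y_{t-1}}-I)\Sigma_t\big)+2\operatorname{tr}\Sigma_t\le(1+2/t_0)Z_{t-1}.$$

Thus $\mathbb Ee^{\|Y_{t_0}\|}\le\mathbb EZ_{t_0}\le e^2d_0$, and $\mathbb E\|Y_{t_0}\|\le2+\log d_0$. With $J=\lceil\log_2(2+\log d_0)\rceil$, estimate (2.2) gives $\mathbb E\|WP_{t_0}\|\le J+3/2$.

Now apply this to the reversed ordering and the map $P\mapsto\Phi(I-P)-\Phi(I)$, whose matrix is $W-\Phi(I)$. As $d-t_0\le t_0$ and $\|\Phi(I)\|\le1$, we get $\mathbb E\|W(I-P_{t_0})\|\le J+5/2$. The two bounds add up to at most $\bar\ell(d_0)$. $\square$

Fix a (DDM) of index $k$, and define the constants

$$\mu=\sqrt2\max_\nu\max\{\|a_\nu\|_1,\|b_\nu\|_1\},\qquad \gamma=\sum_b\Big|\sum_{\nu:\,b_\nu=b}c_\nu\Big|\,\|b\|_1\ \ge1,$$

$$\Gamma=\frac{\mu^{k-1}}{(k-1)!}\Big(\sum_\nu c_\nu^2\Big)^{1/2}\Big(\sum_\nu\|a_\nu-b_\nu\|_1^2\Big)^{1/2}.$$

Write $A_\star=F'(x^\star)$, $e_n=\|x_n-x^\star\|$ and $\rho_n=\max\{e_n,\dots,e_{n-p}\}$. We say that the method *succeeds in* $U(x^\star,r)$ if all its iterates exist, lie in this ball, and tend to $x^\star$.

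Multiplying $F$ by a nonzero scalar does not change the iterates, so the first bound in (2.3) below is only a normalization of the full rank condition.

**Theorem 2.2.** *Let $F\in C^{k+1}(D)$, and let $x^\star\in D$ solve (1.1). Assume:*

$$\|(A_\star^TA_\star)^{-1}\|\le1,\qquad\|F(x^\star)\|\le\eta; \tag{2.3}$$

$$\|F''(x)\|\le K,\qquad\|F^{(k+1)}(x)\|\le K_\star\qquad(x\in D), \tag{2.4}$$

*with $K>0$; and $\eta\,\xi(0)<1$, where*

$$\xi(r)=\gamma K+\Gamma K_\star\ell(d)\,r^{k-1}.$$

*Let $r_\star$ be the positive root of the polynomial*

$$q(r)=(3r+\eta)\xi(r)+\tfrac12Kr-1, \tag{2.5}$$

*and let $0<r\le r_\star$ satisfy $U(x^\star,\mu r)\subseteq D$.*

*Then, for any orderings and any $x_{-p},\dots,x_0\in U(x^\star,r)$, the method succeeds in $U(x^\star,r)$. Moreover,*

$$e_{n+1}\le\frac{\big(\xi(\rho_n)+K/2\big)e_n+\eta\,\xi(\rho_n)}{1-2\xi(\rho_n)\rho_n}\,\rho_n\qquad(n\ge0). \tag{2.6}$$

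*Proof.* The method commutes with translations, so let $x^\star=0$. Suppose $\rho_n<r$. For a diagonal matrix $P$ with entries in $[0,1]$, put

$$\Delta_\nu=(a_\nu-b_\nu)X_n,\qquad y_\nu=b_\nu X_n+P\Delta_\nu,\qquad\Phi(P)=\sum_\nu c_\nu F'(y_\nu).$$

Each coordinate of $y_\nu$ lies between those of $a_\nu X_n$ and $b_\nu X_n$, so $\|y_\nu\|\le\mu\rho_n$. The derivative of $\Phi$ in a diagonal direction $S$ is $\sum_\nu c_\nu F''(y_\nu)[S\Delta_\nu]$.

Let $\mathcal T$ be the Taylor polynomial of $F''$ at 0 of degree $k-2$, with $\mathcal T=0$ if $k=1$. The entries of $\mathcal T(y_\nu)$ are polynomials of degree at most $k-2$ in $(a_\nu,b_\nu)$. By the definition of the index,

$$\sum_\nu c_\nu\mathcal T(y_\nu)[S\Delta_\nu]=0.$$

Taylor's theorem and Cauchy–Schwarz therefore bound the derivative of $\Phi$ by

$$K_\star\frac{(\mu\rho_n)^{k-1}}{(k-1)!}\Big(\sum_\nu c_\nu^2\Big)^{1/2}\Big(\sum_\nu\|S\Delta_\nu\|^2\Big)^{1/2}.$$

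Because $S$ is diagonal, this equals $\|Sh\|$ for a vector $h$ independent of $P$ and $S$. Thus $\Phi-\Phi(0)$ satisfies (2.1). By (1.5), its matrix in Lemma 2.1 is $W=A_n-\Phi(0)$. The definitions of $\Gamma$ and $\gamma$ give

$$\|h\|\le\Gamma K_\star\rho_n^k,\qquad\|\Phi(0)-A_\star\|\le\gamma K\rho_n. \tag{2.7}$$

Hence $\|A_n-A_\star\|\le\xi(\rho_n)\rho_n$.

The polynomial $q$ is strictly increasing on $[0,\infty)$, so $q(\rho_n)<0$ and $\xi(\rho_n)\rho_n<1/3$. The least singular value of $A_n$ is at least $1-\xi(\rho_n)\rho_n$, and $x_{n+1}$ exists. Since $A_\star^TF(0)=0$,

$$\begin{aligned}x_{n+1}={}&(A_n^TA_n)^{-1}A_n^T\Big((A_n-A_\star)x_n-\big(F(x_n)-F(0)-A_\star x_n\big)\Big)\\&-(A_n^TA_n)^{-1}(A_n-A_\star)^TF(0).\end{aligned} \tag{2.8}$$

This yields (2.6), because $(1-t)^{-1}\le(1-t)^{-2}\le(1-2t)^{-1}$ for $0\le t<1/2$.

Consequently $e_{n+1}\le\theta(\rho_n)\rho_n$, where

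$$\theta(t)=\frac{(\xi(t)+K/2)t+\eta\,\xi(t)}{1-2\xi(t)t}.$$

On $[0,r_\star)$ the function $\theta$ is increasing and less than 1. By induction, $\rho_n$ is nonincreasing and $\rho_{n+p+1}\le\theta(\rho_0)\rho_n$. Thus $x_n\to0$. $\square$

For $0\le\eta\le1$, let $\mathcal F(d,\eta)$ be the class of $C^{k+1}$ problems (1.1) with solution $x^\star$ and domain $D=U(x^\star,1)\subset\mathbb R^d$ that satisfy (2.3) and (2.4) with $K=K_\star=1$. The number $m\ge d$ is arbitrary.

**Theorem 2.3.** *Let $F\in\mathcal F(d,\eta)$, $0<\delta<1$ and $0<r\le1/\mu$. Assume:*

$$\varepsilon:=(\gamma+1)r+\Gamma\bar\ell(d)r^k+(\gamma+8\Gamma)\eta\le\frac{\delta}{8(p+1)^2}. \tag{2.9}$$

*Then, for any given starting points in $U(x^\star,r)$, the reshuffled method succeeds in $U(x^\star,r)$ with probability at least $1-\delta$.*

*Proof.* Let $x^\star=0$. Let $\Omega_n$ be the event that $\|A_j-A_\star\|\le1/2$ and $e_{j+1}<r$ for all $0\le j<n$. For $n\le0$ this is the whole space. Write $\mathbb E_n$ for the expectation given the orderings used before step $n$.

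On $\Omega_n$, apply Lemma 2.1 and (2.7) to $\Phi-\Phi(0)$, and also to the row vector $F(0)^T(\Phi-\Phi(0))$. Since $\bar\ell(1)=8$,

$$\mathbb E_n\|A_n-A_\star\|\le\big(\gamma+\Gamma\bar\ell(d)r^{k-1}\big)\rho_n,\qquad \mathbb E_n\|(A_n-A_\star)^TF(0)\|\le(\gamma+8\Gamma)\eta\rho_n.$$

Define on $\Omega_n$

$$V_n=2r\|A_n-A_\star\|+r\rho_n+4\|(A_n-A_\star)^TF(0)\|,$$

so that $\mathbb E_nV_n\le4\varepsilon\rho_n$. If $\|A_n-A_\star\|\le1/2$, then $e_{n+1}\le V_n$ by (2.8). Otherwise $V_n>r$. Hence $V_n\ge r$ on $\Omega_n\setminus\Omega_{n+1}$, and $\mathbb E[e_{n+1};\Omega_{n+1}]\le\mathbb E[V_n;\Omega_n]$.

Let $S_j=\sum_{n=0}^j\mathbb E[V_n;\Omega_n]$, which is finite. From $\rho_n\le e_n+\dots+e_{n-p}$ we obtain

$$S_j\le4\varepsilon(p+1)\big((p+1)r+S_j\big).$$

By (2.9), $S_j\le\delta r$ for all $j$. Markov's inequality gives $\mathbb P(\bigcap_n\Omega_n)\ge1-\delta$. On this intersection $\sum_ne_n$ has finite expectation, so $e_n\to0$ almost surely. $\square$

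We next show that both theorems are sharp. From now on, $C$ denotes positive constants that depend only on the coefficients in (1.6).

**Theorem 2.4.** *For all sufficiently large $d$, there are polynomial problems of degree at most $k+1$, with $x^\star=0$, having the following properties.*

(a) *For a fixed ordering, there are $F\in\mathcal F(d,0)$ and starting points of norm at most $C(\log d)^{-1/k}$ for which $A_0^TA_0$ is singular.*

(b) *There are $F\in\mathcal F(d,0)$ and starting points of norm at most $C(\log\log d)^{-1/k}$ for which a uniformly random ordering makes $A_0^TA_0$ singular with probability tending to 1 as $d\to\infty$.*

(c) *For a fixed ordering, if $0<r\le1$ and $\eta r^{k-1}\log d\ge C$, there are $F\in\mathcal F(d,\eta)$ and starting points in $U(0,r)$ for which $x_1$ is undefined or $\|x_1\|>r$.*

(d) *For a fixed ordering, if $k=1$ and $\eta\log d\ge C$, there is $F\in\mathcal F(d,\eta)$ for which the linearization of the iteration at $x^\star$ has an eigenvalue of modulus greater than 1. In particular, $x^\star$ is unstable.*

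*Proof.* We may take $g$ in (1.7) to be a monomial. Thus there are indices $s_0,\dots,s_{k-1}$ and $0\le j_0\le k-1$ with

$$\mathfrak m:=\sum_\nu c_\nu\big(a_\nu(s_0)-b_\nu(s_0)\big)\prod_{1\le j\le j_0}a_\nu(s_j)\prod_{j_0<j<k}b_\nu(s_j)\ne0.$$

Let $H$ be the $w\times w$ matrix with zero diagonal and $H_{st}=1/(\pi(t-s))$ for $s\ne t$. It is a section of a Toeplitz operator whose symbol has modulus at most 1, so $\|H\|\le1$. Its entries sum to zero, while

$$\lambda:=\frac1w\sum_{s<t}H_{st}=\frac1\pi\Big(\frac12+\dots+\frac1w\Big).$$

*The basic polynomial.* A *pattern* consists of disjoint lists $G_0,\dots,G_{k-1},Q$, each of $w$ distinct coordinates. For a list $G$, let $x_G$ be the corresponding subvector, $\mathbf 1_G$ the indicator vector, and $u_G=w^{-1/2}\mathbf 1_G$. Put $g_j(x)=\langle u_{G_j},x\rangle$, $g_Q(x)=\langle u_Q,x\rangle$, and

$$\phi(x)=\big(x_{G_0}^THx_Q\big)\,g_1(x)\cdots g_{k-1}(x).$$

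An ordering *fits* the pattern if it visits these coordinates in the following relative order: first $G_1,\dots,G_{j_0}$, then $G_0(1),Q(1),\dots,G_0(w),Q(w)$, and then the remaining lists.

If $x,y,v$ are constant on each list, then $\phi(x)=0$, and for a fitting ordering

$$[x,y;\phi]v=\lambda\big(g_0(x-y)g_Q(v)-g_Q(x-y)g_0(v)\big)\prod_{1\le j\le j_0}g_j(x)\prod_{j_0<j<k}g_j(y). \tag{2.10}$$

Indeed, the columns in $G_1,\dots,G_{k-1}$ contain the factor $y_{G_0}^THy_Q$ or $x_{G_0}^THx_Q$, and so vanish. Apart from the two products, column $Q(t)$ equals

$$w^{-1/2}\Big(g_0(x)\sum_{s<t}H_{st}+g_0(y)\sum_{s>t}H_{st}\Big).$$

Summing against $v$ gives the first term of (2.10). The columns in $G_0$ give the second in the same way.

*The zero-residual problem.* Take disjoint coordinate sets $E_0,\dots,E_{k-1},E$ with $|E_j|\le4w$. Take a family of patterns with $G_j\subseteq E_j$, whose lists $Q$ are pairwise disjoint subsets of $E$. Define

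$$F(x)=x-\kappa\sum_{\text{patterns}}\phi(x)\,u_Q,\qquad\kappa=\frac{\operatorname{sgn}\mathfrak m}{(k+1)!}.$$

Since the lists $Q$ are disjoint, the sum is the restriction to the diagonal of a $(k+1)$-linear map of norm at most 1. So all derivatives of $F$ of order at least 2 are bounded by 1 on the unit ball, and $F\in\mathcal F(d,0)$.

For $\rho>0$ and $0\le\epsilon<\rho/\sqrt d$, choose

$$x_{-s}=w^{-1/2}\Big(\rho\sum_{j:\,s_j=s}\mathbf 1_{E_j}+\epsilon\mathbf 1_E\Big)\qquad(0\le s\le p). \tag{2.11}$$

These points have norm less than $3\sqrt k\,\rho$. If the entries of $a$ sum to 1, then $g_j(aX_0)=\rho\,a(s_j)$ and $g_Q(aX_0)=\epsilon$. For a fitted pattern and $v$ constant on its lists, (2.10) therefore gives

$$\sum_\nu c_\nu[a_\nu X_0,b_\nu X_0;\phi]\,v=\mathfrak m\lambda\rho^kg_Q(v). \tag{2.12}$$

Now let $\rho=(\kappa\mathfrak m\lambda)^{-1/k}$ and $\epsilon>0$, and suppose that the ordering fits at least one pattern. We claim that $A_0v=F(x_0)$ has no solution. We have $F(x_0)=x_0$, and the range of $A_0-I$ lies in the span of the vectors $u_Q$. So a solution would be constant on every list. The inner product with $u_Q$ for the fitted pattern would then give

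$$0=(1-\kappa\mathfrak m\lambda\rho^k)\,g_Q(v)=\epsilon,$$

a contradiction. Hence $A_0$ is singular for starting points of norm at most $C\lambda^{-1/k}$.

*Proof of (a).* Use a single pattern fitted by the given ordering, with $w=\lfloor d/(k+1)\rfloor$, $E_j=G_j$ and $E=Q$. Then $\lambda\ge C^{-1}\log d$.

*Proof of (b).* Take $w=\lfloor\sqrt{\log d}\rfloor$ and $|E_j|=4w$. For every choice of lists $G_j\subseteq E_j$, include $w^{3w+1}$ patterns, each with a new list $Q$. For large $d$, the number of coordinates used is at most

$$4kw+(4w)^{kw}w^{3w+2}\le e^{w^2}\le d.$$

Generate the ordering by giving the coordinates independent uniform times in $[0,1]$. By the law of large numbers, with probability tending to 1 every $E_j$ has at least $w$ elements in each third of $[0,1]$. With probability at least $1-16k^2/w$, the times in $\bigcup_jE_j$ are pairwise more than $w^{-3}$ apart.

Condition on times in $\bigcup_jE_j$ with both properties. Choose $G_1,\dots,G_{j_0}$ in the first third, $G_0$ in the middle third in increasing order of time, and the other $G_j$ in the last third. A pattern with these lists is fitted if, for every $t$, the time of $Q(t)$ follows that of $G_0(t)$ by less than $w^{-3}$. These events are independent across the $w^{3w+1}$ patterns, and each has probability $w^{-3w}$. So some pattern is fitted with conditional probability at least $1-e^{-w}$. Finally, $\lambda\ge C^{-1}\log\log d$.

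*Proof of (c).* By (a), we may assume $r^k\log d\le C$. With the pattern of (a), let

$$F(x)=\begin{pmatrix}x\\ \eta+\kappa\phi(x)\end{pmatrix},\qquad|\kappa|\le\frac1{(k+1)!}. \tag{2.13}$$

On the unit ball, $\|F(x)\|^2\ge\eta^2+(1-2\eta|\kappa|)\|x\|^2\ge\eta^2$. Thus $F\in\mathcal F(d,\eta)$.

Use (2.11) with $\epsilon=0$ and $\rho=r/(3\sqrt k)$, and let $f^T$ be the last row of $A_0$. By (2.12), $f^Tx_0=0$ and $\|f\|\ge|\kappa\mathfrak m|\lambda\rho^k$. Therefore

$$x_1=x_0-(I+ff^T)^{-1}(x_0+\eta f)=-\frac{\eta f}{1+\|f\|^2}.$$

Choose the largest admissible $\kappa$ for which $\|f\|\le1$. Since $r^k\log d$ is bounded,

$$\|x_1\|\ge\tfrac12\eta\min\{1,C^{-1}r^k\log d\}\ge C^{-1}\eta r^k\log d.$$

This exceeds $r$ when $\eta r^{k-1}\log d$ is large enough.

*Proof of (d).* Use (2.13) with $k=1$. Then $[x,y;\phi]^T=Lx+L^Ty$, where $L$ is the strictly lower triangular part of the Hessian of $\phi$ in the given ordering. The absolute row and column sums give $\|L\|\le C\log d$. Formula (2.10), with $x=-y=u_{G_0}$ and $v=u_Q$, gives $\|L-L^T\|\ge2\lambda$.

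Put $\bar a=\sum c_\nu a_\nu$ and $\bar b=\sum c_\nu b_\nu$. These differ because $k=1$. The linearized iteration is

$$x_{n+1}=-\eta\kappa\big(L\,\bar aX_n+L^T\bar bX_n\big).$$

Define

$$\alpha(\zeta)=\sum_s\bar a(s)\zeta^{s+1},\qquad\beta(\zeta)=\sum_s\bar b(s)\zeta^{s+1},\qquad\mathcal B(\zeta)=\frac\eta2\big(\alpha(\zeta)L+\beta(\zeta)L^T\big).$$

Then $1/\zeta$ is an eigenvalue of the linearization exactly when $I+2\kappa\mathcal B(\zeta)$ is singular.

Suppose that no $\kappa\in[-\frac12,\frac12]$ gives an eigenvalue of modulus greater than 1. For $|\zeta|<1$, the spectrum of $\mathcal B(\zeta)$ then lies in $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Let $\psi$ be the conformal map of this domain onto the unit disc whose inverse is $z\mapsto2z/(1+z^2)$.

Vesentini's theorem [13] states that the logarithm of the spectral radius, $\log\operatorname{spr}$, of a holomorphic matrix function is subharmonic. Apply it and the maximum principle to $\psi(\mathcal B(\zeta))/\zeta$, noting that $\mathcal B(0)=0$. We obtain $\operatorname{spr}\psi(\mathcal B(\zeta))\le|\zeta|$. Hence $\operatorname{spr}\mathcal B(\zeta)\le4/3$ for $|\zeta|\le1/2$.

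The rational function $\beta/\alpha$ is nonconstant, since $\alpha\ne\beta$ and $\alpha(1)=\beta(1)=1$. By the open mapping theorem there is a disc, depending only on the method, on which

$$\chi(z):=\operatorname{spr}(L+zL^T)\le C/\eta.$$

Also $\chi(z)\le C(1+|z|)\log d$ everywhere, and $\chi(-1)=\|L-L^T\|\ge2\lambda$ because $L-L^T$ is normal. Apply the three circles theorem to the subharmonic function $\log\chi$, using this disc, a concentric disc containing $-1$, and a larger one. For some $\vartheta\in(0,1)$ depending only on the method,

$$2\lambda\le(C/\eta)^\vartheta(C\log d)^{1-\vartheta}.$$

Since $\lambda\ge C^{-1}\log d$, the product $\eta\log d$ is bounded by a constant. This proves (d). $\square$

For a fixed ordering, let $R(d,\eta)$ be the supremum of the $r\in(0,1]$ such that the method succeeds in $U(x^\star,r)$ for all $F\in\mathcal F(d,\eta)$ and all starting points in that ball. Set $R(d,\eta)=0$ if there is no such $r$. Define $R_\delta(d,\eta)$ in the same way for the reshuffled method, requiring success with probability at least $1-\delta$.

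**Corollary 2.5.** *For all sufficiently large $d$, the following hold.*

(a) *If $k\ge2$ and $0\le\eta\le\eta_0<1/\gamma$, then*

$$R(d,\eta)\asymp\min\big\{(\log d)^{-1/k},\ (\eta\log d)^{-1/(k-1)}\big\},$$

*where the second term is omitted for $\eta=0$.*

(b) *If $k=1$, then $R(d,\eta)\asymp1/\log d$ for $\eta\log d\le C^{-1}$, and $R(d,\eta)=0$ for $\eta\log d\ge C$.*

(c) *For every $k$ and $0<\delta<1$ there is $\eta_\delta>0$, independent of $d$, such that*

$$R_\delta(d,\eta)\asymp(\log\log d)^{-1/k}\qquad(0\le\eta\le\eta_\delta).$$

*The implied constants depend only on the method and on $\eta_0$ or $\delta$.*

*Proof.* For $K=K_\star=1$,

$$q(r)=\gamma\eta-1+(3\gamma+\tfrac12)r+3\Gamma\ell(d)r^k+\Gamma\eta\,\ell(d)r^{k-1}.$$

So Theorem 2.2 gives the lower bounds in (a) and (b), and Theorem 2.3 gives the one in (c). The upper bounds follow from Theorem 2.4, because $\mathcal F(d,0)\subseteq\mathcal F(d,\eta)$. $\square$

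**Remark 2.6.** Theorem 2.1 of [2] uses a center-Lipschitz constant $M_0$ of the divided difference. When $A_\star^TA_\star=I$, it requires $4M_0\eta<1$, and its radius is at most $1/(4M_0)$. For the quadratic map (2.13) with $k=1$ and $\kappa=1/2$, formula (2.10) forces $M_0\ge\lambda/2\ge C^{-1}\log d$.

For (TPM), Theorem 2.2 needs only $K\eta<1$ (see Example 3.1). On quadratic maps it applies with $K_\star=0$ and gives a radius independent of $d$. The gain comes from estimating the three terms of (1.3) together, since their leading logarithmic errors cancel.

**Remark 2.7.** The failures in Theorem 2.4(a) and (b) are not caused by zero denominators in (1.5). The system $A_0v=F(x_0)$ is inconsistent there. By compactness, for all sufficiently close starting points, $x_1$ is undefined or lies outside any prescribed ball. For $k\ge2$, part (c) shows that the ball is left, and makes no claim about later iterates. All these results concern the worst case, and the constants have not been optimized.

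## 3. Examples

We first compute some indices, and then exhibit a periodic orbit of (TPM).

**Example 3.1.** For the two methods (1.4), the vector $\sum c_\nu(a_\nu-b_\nu)$ equals $(1,-1)$ and $(2,-2)$ respectively. Both have index 1. For (1.3) it equals

$$(1,-1,0)+(-1,0,1)-(0,-1,1)=0,$$

so the index is at least 2.

If all nodes in (1.6) are iterates, the index is at most 2. Indeed, take $g(a,b)=b(t)$ and $s\ne t$. Entry $s$ of the sum in (1.7) is then the coefficient of $[x_{n-s},x_{n-t};F]$, and some such coefficient is nonzero.

Hence (TPM) has $k=2$, $\gamma=1$, $\mu=\sqrt2$ and $\Gamma=6\sqrt2$, and

$$R(d,\eta)\asymp\frac1{\sqrt{\log d}+\eta\log d}\qquad(0\le\eta\le\eta_0<1).$$

No (DDM) whose nodes are iterates has a radius of larger order, however long its memory.

Other nodes allow every index. Consider the Richardson-type combination

$$A_n=\sum_{\nu=1}^N(-1)^{\nu-1}\binom N\nu\,[x_n+\nu(x_{n-1}-x_n),\,x_n;F].$$

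Its coefficients satisfy $\sum c_\nu\nu^j=0$ for $1\le j<N$, so $k=N$. Thus, for $C^{N+1}$ problems with zero residual and a fixed ordering, the best order of the radius among methods (1.6) with $N$ terms is $(\log d)^{-1/N}$.

**Example 3.2.** Let $d=2w+2$, with the natural ordering. Take $G_0=(1,3,\dots,2w-1)$ and $Q=(2,4,\dots,2w)$, and let $H$ and $\lambda$ be as in the proof of Theorem 2.4. Identify $\mathbb C$ with a plane in $\mathbb R^d$ through the isometry

$$\iota(s+it)=\frac{s(u_{G_0}+u_{d-1})+t(u_Q+u_d)}{\sqrt2},$$

and define

$$F(x)=x+\tfrac16\big(x_{G_0}^THx_Q\big)\,\iota\big(\langle x,u_{d-1}\rangle+i\langle x,u_d\rangle\big).$$

Then $F\in\mathcal F(d,0)$, and $F$ is the identity on the plane. For $\|x\|<1$, a Gauss–Newton step from $x$ gives a point of norm at most

$$\frac{\|x\|^3/3}{1-\|x\|^2/2}\le\tfrac23\|x\|^3.$$

So the Gauss–Newton method converges from the whole unit ball, for every $d$.

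Put $\lambda'=\lambda/(12\sqrt2)$. For $x,y,v$ in the plane, the computation behind (2.10) gives

$$[x,y;F]v=v+\lambda'\operatorname{Im}\big(\overline{(x-y)}\,v\big)\,y.$$

For (TPM) with iterates in the plane, it follows that

$$A_nv=v+\lambda'\operatorname{Im}\big(\overline{(x_{n-2}-x_n)}\,v\big)(x_n-x_{n-1}).$$

Let $x_n=z\,e^{i\pi n/3}$, where $\sqrt3\,\lambda'|z|^2=1$. Then $x_n-x_{n-1}=x_{n+1}$, and

$$\operatorname{Im}\big(\overline{(x_{n-2}-x_n)}(x_{n+1}-x_n)\big)=-\sqrt3\,|z|^2,\qquad\operatorname{Im}\big(\overline{(x_{n-2}-x_n)}\,x_{n+1}\big)=-\tfrac{\sqrt3}2|z|^2.$$

The first identity gives $A_n(x_{n+1}-x_n)=-F(x_n)$. The second gives $\det A_n=1/2$, because the range of $A_n-I$ lies in the plane. For a generic argument of $z$, no denominator in (1.5) vanishes.

Hence (TPM) has a well-defined orbit of period six whose distance from the solution is

$$|z|=\big(4\sqrt6/\lambda\big)^{1/2}\asymp(\log d)^{-1/2}.$$
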